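# A short proof of the reduction for the collapsing knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collapsing knapsack problem the capacity depends on how many items are packed. Pferschy, Pisinger and Woeginger transformed an instance with $n\ge 3$ items into an ordinary knapsack instance with $2n$ items, preserving all positive objective values up to a fixed shift. We give a shorter proof of their theorem, with the construction unchanged. After scaling and rounding up, weights and values can be compared directly, and the structure of the solutions is read off from the equality case of one inequality.

*Keywords:* Collapsing knapsack problem; Reduction; Integer rounding

## 1. Introduction

The ordinary *knapsack problem* asks for a most valuable set of items whose weight stays within a given capacity. If the capacity varies with the number of chosen items, one obtains the 0–1 *collapsing knapsack problem*

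$$
\text{(CKP)}\qquad \text{maximize } c(I)\quad\text{subject to } a(I)\le b(|I|),\quad I\subseteq N=\{1,\dots,n\}.
$$

The values $c_i$ and weights $a_i$ are positive integers, and $b(1),\dots,b(n)$ are nonnegative capacities. Throughout, we write $w(I)=\sum_{i\in I}w_i$ for a vector $w$. The capacities are usually taken to be nonincreasing, but we will not need this.

The problem goes back to Posner and Guignard [7]. An exact algorithm was given by Fayard and Plateau [2], and the monograph [5] is a general reference. Pferschy, Pisinger and Woeginger [6] found a linear-time reduction of CKP to a *standard knapsack problem* (SKP). Iida and Uno [4] later gave an alternative reduction with smaller coefficients.

The reduction of [6] adds one large item for each cardinality $k$. Its correctness rests on the fact that a feasible solution of high value consists of one large item and the corresponding number $k$ of original items. In [6] this takes four separate estimates, which exclude having no large item, several large items, too many original items and too few original items. In Section 2 we keep only the first estimate, which is immediate, and replace the other three by a single comparison of weight with value.

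The construction, the structural fact just mentioned and the identities (3) below are due to [6]. What this note contributes is the proof of the structural fact. It combines two familiar ideas. One is integer rounding of an inequality, as in Chvátal [1]. The other comes from the textbook reduction of partition to knapsack [3]: when values equal weights, a value target equal to the capacity forces equality.

Our comparison is with the proof in [6]. We have not been able to examine the proofs in [4, 5].

## 2. The reduction and its correctness

Put $A=a(N)$ and $C=c(N)$. We adopt the standing assumptions of [6], namely $n\ge3$ and $0\le b(k)\le A$ for all $k\in N$. Lowering a larger capacity to $A$ does not change the feasible solutions.

The instance constructed in [6] has *small items* $i\in N$ and *large items* $n+k$, $k\in N$. Their weights and values are

$$
\begin{aligned}
\alpha_i&=A+a_i, &\qquad \gamma_i&=C+c_i,\\
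\alpha_{n+k}&=(3n-k)A-b(k), &\qquad \gamma_{n+k}&=(2n+1-k)C,
\end{aligned}
$$

and the problem to be solved is

$$
\text{(SKP)}\qquad \text{maximize } \gamma(S)\quad\text{subject to } \alpha(S)\le 3nA,\quad S\subseteq\{1,\dots,2n\}.
$$

For a nonempty set $I\subseteq N$, let $I^*=I\cup\{n+|I|\}$.

**Lemma 1.** *Every feasible solution $S$ of SKP with $\gamma(S)>(2n+1)C$ equals $I^*$ for some nonempty $I\subseteq N$.*

**Proof.** Let $S$ consist of a set $I$ of small items together with $m$ large items. Since $\gamma(N)=(n+1)C$, we have $m\ge1$.

We measure weights in units of $A$ and values in units of $C$, and round up. For nonempty $I$, both $a(I)/A$ and $c(I)/C$ lie in $(0,1]$. Hence the rounded weight and the rounded value of $I$ coincide:

$$
\left\lceil\frac{\alpha(I)}{A}\right\rceil=\left\lceil\frac{\gamma(I)}{C}\right\rceil=
\begin{cases}|I|+1&\text{if } I\ne\emptyset,\\ 0&\text{if } I=\emptyset.\end{cases}
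\tag{1}
$$

For a large item $j=n+k$, the number $\gamma_j/C$ is an integer, and $\alpha_j/A\ge 3n-k-1=\gamma_j/C+(n-2)$. Integers can be moved across a ceiling, so adding the $m$ large items to (1) gives the middle inequality in

$$
3n\;\ge\;\left\lceil\frac{\alpha(S)}{A}\right\rceil\;\ge\;\left\lceil\frac{\gamma(S)}{C}\right\rceil+m(n-2)\;\ge\;(2n+2)+(n-2)\;=\;3n.
\tag{2}
$$

Equality holds throughout, so $m=1$ and $\lceil\gamma(S)/C\rceil=2n+2$. Removing the unique large item $n+k$ leaves $\lceil\gamma(I)/C\rceil=k+1$, and (1) gives $|I|=k$. $\square$

We can now derive Theorem 3 of [6].

**Theorem 2.** *Let $n\ge3$ and $0\le b(k)\le A$ for all $k\in N$. A number $V>0$ is the value of a feasible solution of CKP exactly when $V+(2n+1)C$ is the value of a feasible solution of SKP.*

**Proof.** For nonempty $I\subseteq N$, the definitions give

$$
\alpha(I^*)=3nA+a(I)-b(|I|),\qquad \gamma(I^*)=(2n+1)C+c(I).
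\tag{3}
$$

Thus $I$ is feasible for CKP with value $V$ if and only if $I^*$ is feasible for SKP with value $V+(2n+1)C$. Every solution of CKP with value $V$ is nonempty, and by Lemma 1 every feasible solution of SKP with value $V+(2n+1)C$ has the form $I^*$. $\square$

The proof shows that $I\mapsto I^*$ is a bijection between these two sets of solutions. In particular, if CKP has a nonempty feasible solution, deleting the large item from an optimal solution of SKP leaves an optimal solution of CKP.

The condition $V>0$ is not printed in Theorem 3 of [6]. It is implicit there, since the proof applies a lemma that requires a value of at least $(2n+1)C+1$. It cannot be dropped, as the empty solution of SKP corresponds to $V=-(2n+1)C$, which is not a value of CKP.

As for $V=0$, no set $S$ has value exactly $(2n+1)C$. Indeed, if $C$ divides $\gamma(S)$, then $S\cap N$ is $\emptyset$ or $N$. So $\gamma(S)/C$ is a sum of integers between $n+1$ and $2n$, and no such sum equals $2n+1$. The equivalence therefore extends to $V=0$ precisely when the empty set, for which no capacity is specified, is not counted as a feasible solution of CKP.

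Finally, it is pointed out in [6] that the strong correlation between weights and values makes the constructed instances hard to solve. Inequality (2) shows that the same correlation explains why the reduction is correct.
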